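\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Bandits with Stochastic Experts: A Short Proof of Constant Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit contextual bandits in which the agent acts by choosing one of $N$ known stochastic experts. Sharma, Sen, Basu, Shanmugam and Shakkottai showed that the regret of their Divergence-based Upper Confidence Bound (D-UCB) algorithm is bounded by a constant that does not depend on the horizon. We give a short, self-contained proof of this theorem, for the same algorithm and with the same constants. One scalar inequality bounds the exponential of a clipped importance-weighted reward by an expression that contains no clipping, and the definition of the divergence controls the mean of that expression. This treats the clipping bias, both tails and the data-dependent clipper level in a single step. The only other tools are the inequalities of Jensen and Markov.
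\end{abstract}

\section{Introduction}

An online service often holds several trained recommendation models, or experts, and must learn from user feedback which one is best. If the experts randomize over the same actions, a reward collected under one of them can be reweighted into an observation about any other. Learning then continues even while the best expert is being played, and one can hope for regret that stops growing.

Sharma et al.\ \cite{sharma} make this precise for D-UCB, an index policy built on clipped Importance Sampling (IS). Their main result \cite[Theorem 3]{sharma} is an explicit regret bound that holds for all horizons. Its proof bounds the bias due to clipping by a tail lemma from \cite{sen17}, and applies the Azuma--Hoeffding inequality to the clipped samples. Each tail is then converted into a multiplicative bound, using a lower bound $\gamma$ on the mean rewards. Two further lemmas treat the indices of the best and the suboptimal experts, and a summation over time finishes the argument.

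In this paper, we show that the steps before the summation can be replaced by one scalar inequality, one use of Markov's inequality and a direct comparison of two indices.

\subsection{Main contributions}

\noindent{\bf 1. Concentration in one step:} Our proof rests on the inequality
\[
\exp\big(\lambda yu\,\ind\{u\le L\}\big)\le 1+\lambda yu+\lambda^2ue^u
\qquad (u\ge0,\quad 0\le y\le1,\quad e^{-L}\le|\lambda|\le1).
\]
We apply it with $y$ the reward, $u$ the scaled IS ratio and $L$ the clipper level. The linear term on the right is unclipped, so there is no bias to estimate. The remainder $ue^u$ is, up to an affine change, the function that defines the divergence between experts. The two signs of $\lambda$ give the two tails (Theorem~\ref{thm:conc}).

The right side also does not contain $L$, so the level may depend on the whole sample. This is what the regret analysis needs: D-UCB computes its level from the realized numbers of plays, whereas the concentration bound in \cite[Theorem 1]{sharma} is stated for a fixed level.

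\medskip
\noindent{\bf 2. Constant regret of D-UCB:} We deduce the exact bound of \cite[Theorem 3]{sharma} (Theorem~\ref{thm:regret}). The proof uses neither $\gamma$ nor optimism of the indices. It applies to every exploration constant $C\ge3$, which includes the choice $C=16M/\gamma$ of \cite{sharma}, where $M$ bounds the divergences.

\subsection{Related work}

The divergence and the clipped estimator used here come from the work of Sen et al.\ \cite{sen17} on best-arm identification. D-UCB was introduced in \cite{sen18} with a logarithmic regret bound, which \cite{sharma} improved to a constant. We keep two elementary steps from these analyses: the calculation of when the confidence bonus falls below half the gap, and the final summation.

Constant regret is also known for other algorithms under closely related feedback. Metelli et al.\ \cite{metelli} prove it for an optimistic rule and for Follow The Leader, both built on truncated multiple IS, assuming only finite second moments of the ratios. The observation that optimism is unnecessary when every policy is informative about every other appears in their work. Nair et al.\ \cite{nair} obtain constant regret for causal bandits with a common support, and Drazkowski et al.\ \cite{draz} need coverage only by the optimal action. These results use different estimators and do not give the bound for D-UCB.

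The idea of bounding the exponential of a modified observation by a simple function of the raw observation is not ours. It underlies Catoni's mean estimator \cite{catoni}, its supermartingale version by Wang and Ramdas \cite{wang}, and Neu's analysis of implicit exploration \cite{neu}. The unclipped case of our inequality is the series estimate familiar from proofs of Bernstein's inequality. What we add is that the same remainder $\lambda^2ue^u$ pays for the samples that D-UCB discards, and that this suffices for the whole analysis.

\section{Problem Setting}\label{sec:setting}

We use the model of \cite{sharma}. There are $N\ge2$ experts, and expert $i$ is a known conditional distribution $\pi_i(\cdot|x)$ on a finite set of actions. In round $t$, a context $X_t\sim p$ is drawn independently of the past. The agent chooses an expert $k_t$, plays $V_t\sim\pi_{k_t}(\cdot|X_t)$ and obtains a reward $Y_t\in[0,1]$ with law $q(\cdot|X_t,V_t)$. We write $\EE_j$ for the expectation over one round $(X,V,Y)$ played with expert $j$.

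\medskip
\noindent{\bf Regret:} Let $\mu_i=\EE_i[Y]$ and $\Delta_i=\max_j\mu_j-\mu_i$. As in \cite{sharma}, the experts are indexed so that $0=\Delta_1<\Delta_2\le\dots\le\Delta_N\le1$, and $\gamma>0$ denotes a lower bound on all $\mu_i$. The regret is $R(T)=\EE\sum_{t=1}^T\Delta_{k_t}$.

\section{Clipped Importance Sampling-based Estimator}\label{sec:estimator}

In each context, all experts are assumed to have the same support. The IS ratio $r_{ij}=\pi_i(V|X)/\pi_j(V|X)$ then satisfies
\begin{equation}\label{eq:is}
\EE_j[r_{ij}\,g]=\EE_i[g]\qquad\text{for every }g=g(X,V,Y)\ge0.
\end{equation}

\begin{definition}[$M_{ij}$ measure \cite{sen17}]
With $f_1(x)=xe^{x-1}-1$, let $M_{ij}=1+\log\big(1+\EE_j[f_1(r_{ij})]\big)$.
\end{definition}

We assume that $M_{ij}\le M<\infty$ for all $i,j$. Since $f_1$ is convex on $[0,\infty)$, $f_1(1)=0$ and $\EE_j[r_{ij}]=1$, Jensen's inequality gives $M_{ij}\ge1$. By \eqref{eq:is}, the definition says that $\EE_i[e^{r_{ij}}]=e^{M_{ij}}$. Jensen's inequality for the concave function $z^{1/M_{ij}}$ now gives
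\begin{equation}\label{eq:moment}
\EE_i\big[e^{r_{ij}/M_{ij}}\big]\le e<3 .
\end{equation}

Let $r_{ik_s}(s)=\pi_i(V_s|X_s)/\pi_{k_s}(V_s|X_s)$. After $t$ rounds, $\mu_i$ is estimated by
\begin{equation}\label{eq:est}
\hat\mu_i(t)=\frac1{Z_i(t)}\sum_{s=1}^tY_s\frac{r_{ik_s}(s)}{M_{ik_s}}\,
\ind\left\{\frac{r_{ik_s}(s)}{M_{ik_s}}\le2\log\frac2{\epsilon_i(t)}\right\},
\qquad Z_i(t)=\sum_{s=1}^t\frac1{M_{ik_s}}\ \ge\ \frac tM .
\end{equation}
The clipper level is set through
\begin{equation}\label{eq:eps}
\epsilon_i(t)=C\,w\left(\frac{\sqrt{t\log t}}{Z_i(t)}\right).
\end{equation}
Here $C>0$ is a constant, and $w:(0,\infty)\to(0,2)$ is the inverse of the increasing function $y\mapsto y/\log(2/y)$. At $t=1$ we take $\epsilon_i(1)=0$ and clip nothing.

\section{Divergence-based Upper Confidence Bound Algorithm}

Algorithm~\ref{alg:ducb} recalls D-UCB. Its first choice and its tie-breaking are arbitrary, but do not use the current context. Hence, given the earlier rounds and $k_t=j$, the triple $(X_t,V_t,Y_t)$ has the law of one round played with expert $j$.

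\begin{algorithm}[h]
\caption{D-UCB \cite{sen18,sharma}}\label{alg:ducb}
\begin{algorithmic}[1]
\STATE Play a random expert $k_1$ in round $1$.
\FOR{$t=1,2,\dots$}
\STATE Compute $U_i(t)=\hat\mu_i(t)+\frac32\epsilon_i(t)$ for every expert $i$.
\STATE Play an expert $k_{t+1}\in\argmax_iU_i(t)$ in round $t+1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret of D-UCB}\label{sec:regret}

We state the results in the order in which they are used, and prove them in the appendix. The first concerns the estimator and does not rely on the particular formula \eqref{eq:eps}.

\begin{theorem}\label{thm:conc}
Fix an expert $i$, a time $t$ and a number $a\in(0,1]$. Let $\epsilon_i(t)$ in \eqref{eq:est} be any random variable with values in $(0,\sqrt a\,]$. Then, for each sign $\sigma\in\{-1,1\}$,
\[
\PP\big(\sigma(\hat\mu_i(t)-\mu_i)\ge a\big)\le\exp\left(-\frac{a^2t}{16M}\right).
\]
\end{theorem}

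The regret bound involves the following deterministic times from \cite{sharma}, where the minima are over integers $t\ge2$ and $k=2,\dots,N$:
\begin{equation}\label{eq:tau}
\tau_1=\min\left\{t:Cw\Big(\sqrt{\tfrac{\log t}{t}}\Big)\le\gamma\right\},\qquad
\tau_k=\min\left\{t\ge\tau_1:\frac t{\log t}\ge\frac{9C^2M^2\log^2(6C/\Delta_k)}{\Delta_k^2}\right\}.
\end{equation}
For $C\ge3$ the last threshold is decreasing in $\Delta_k$, so $\tau_N\le\dots\le\tau_2$. From time $\tau_k$ on, the bonus of expert $k$ is at most half its gap, and only an estimation error can cause it to be played.

\begin{corollary}\label{cor:play}
Let $C\ge3$. For all $k\ge2$ and $t\ge\tau_k$,
\[
\PP(k_{t+1}=k)\le2\exp\left(-\frac{\Delta_k^2t}{256M}\right)\le\frac2{t^2}.
\]
\end{corollary}

Summing over time gives the main theorem of \cite{sharma}, which is the case $C=16M/\gamma\ge16$ of the following statement.

\begin{theorem}\label{thm:regret}
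Let $C\ge3$. For every horizon $T$, Algorithm~\ref{alg:ducb} satisfies
\[
R(T)\le\frac{\pi^2}3\sum_{k=2}^N\Delta_k+\tau_N\Delta_N+\sum_{k=2}^{N-1}(\tau_k-\tau_{k+1})\Delta_k .
\]
\end{theorem}

\noindent{\bf Remarks: 1. Role of $\gamma$:} The proofs never use the condition that defines $\tau_1$. Theorem~\ref{thm:regret} therefore remains true with $\tau_1$ replaced by $2$ in \eqref{eq:tau}, and then needs no lower bound on the means.

\smallskip
\noindent{\bf 2. Smaller values of $C$:} The experiments in \cite{sharma} show constant regret with $C=0.02$. In fact the regret is bounded for every $C>0$. The proof of the first inequality in Corollary~\ref{cor:play} uses only that $\epsilon_i(t)\le\Delta_k/3$ for all $i$. Since $\epsilon_i(t)\le Cw(M\sqrt{\log t/t})\to0$, this holds for all $k\ge2$ from some deterministic time $t_0\ge2$ on. Using $\sum_{t\ge1}e^{-ct}\le1/c$, we get $R(T)\le t_0\Delta_N+512M\sum_{k\ge2}1/\Delta_k$.

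\section{Discussions}

\noindent{\bf Unknown context distributions:} Computing $M_{ij}$ requires $p$. Our proofs use these numbers only through \eqref{eq:moment} and $1\le M_{ij}\le M$, so D-UCB may be run with any fixed upper bounds in their place, with $M$ enlarged accordingly. When it is finite, $\sup_x\log\sum_v\pi_i(v|x)e^{\pi_i(v|x)/\pi_j(v|x)}$ is such a bound, and it does not involve $p$.

\medskip
\noindent{\bf Empirical experts and episodes:} The paper \cite{sharma} goes on to study variants of D-UCB with intermittent updates, approximately known experts and several episodes. Those are separate statements about modified algorithms, and we do not reprove them here.

\appendix
\section*{Appendix}

Appendix~\ref{app:scalar} proves the scalar inequality. Appendix~\ref{app:proofs} derives the three results of Section~\ref{sec:regret} from it.

\section{A Useful Inequality}\label{app:scalar}

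\begin{lemma}\label{lem:scalar}
If $u\ge0$, $y\in[0,1]$ and $e^{-L}\le|\lambda|\le1$, then
\[
\exp\big(\lambda yu\,\ind\{u\le L\}\big)\le1+\lambda yu+\lambda^2ue^u .
\]
\end{lemma}

\begin{proof}
If $u\le L$, use $e^{\lambda yu}-1-\lambda yu\le\lambda^2\sum_{n\ge2}u^n/n!\le\lambda^2ue^u$. If $u>L$, the left side is $1$, and $|\lambda|e^u\ge1$ gives $\lambda^2ue^u\ge|\lambda|u\ge-\lambda yu$.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:regret}}\label{app:proofs}

\subsection{Estimator Concentrations}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Put $\lambda=\sigma a/4$, $u_s=r_{ik_s}(s)/M_{ik_s}$ and $W_s=1+\lambda Y_su_s+\lambda^2u_se^{u_s}$. The clipper level $L=2\log(2/\epsilon_i(t))$ satisfies $e^{-L}=\epsilon_i(t)^2/4\le|\lambda|$. So, on every sample path, Lemma~\ref{lem:scalar} shows that $W_1,\dots,W_t$ are positive and that $\prod_{s\le t}W_s\ge\exp(\lambda Z_i(t)\hat\mu_i(t))$. Equivalently,
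\[
Q:=\prod_{s=1}^tW_s\exp\left(-\frac{\lambda\mu_i+3\lambda^2}{M_{ik_s}}\right)
\ \ge\ \exp\Big(Z_i(t)\big[\lambda(\hat\mu_i(t)-\mu_i)-3\lambda^2\big]\Big).
\]
The $s$-th factor of $Q$ depends only on round $s$. By \eqref{eq:is} and \eqref{eq:moment}, the conditional mean of $W_s$ given the earlier rounds and $k_s=j$ is
\[
1+\frac{\lambda\mu_i+\lambda^2\,\EE_i[e^{r_{ij}/M_{ij}}]}{M_{ij}}
\ \le\ \exp\left(\frac{\lambda\mu_i+3\lambda^2}{M_{ij}}\right).
\]
Each factor thus has conditional mean at most $1$, and $\EE[Q]\le1$. On the event $\sigma(\hat\mu_i(t)-\mu_i)\ge a$ we have $\lambda(\hat\mu_i(t)-\mu_i)\ge4\lambda^2$, so $Q\ge e^{\lambda^2Z_i(t)}\ge e^{a^2t/(16M)}$. Markov's inequality gives the claim.
\end{proof}

\subsection{Per-expert Concentrations}

\begin{proof}[Proof of Corollary~\ref{cor:play}]
The inequality defining $\tau_k$ fails at $t=2$, and $t/\log t$ increases for $t\ge3$. Hence it holds for all $t\ge\tau_k$. With $y=\Delta_k/(3C)$, it reads $M\sqrt{\log t/t}\le y/\log(2/y)$. Since $Z_i(t)\ge t/M$, we get
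\[
\epsilon_i(t)\le Cy=\Delta_k/3\le\sqrt{\Delta_k/4}\qquad\text{for every }i .
\]
If $k_{t+1}=k$, then $\hat\mu_k(t)+\Delta_k/2\ge U_k(t)\ge U_1(t)\ge\hat\mu_1(t)$. As $\mu_1-\mu_k=\Delta_k$, this forces
\[
\hat\mu_k(t)-\mu_k\ge\Delta_k/4\qquad\text{or}\qquad\mu_1-\hat\mu_1(t)\ge\Delta_k/4 .
\]
Theorem~\ref{thm:conc} with $a=\Delta_k/4$ gives the first inequality. The second follows from
\[
\frac{\Delta_k^2t}{256M}\ge\frac{9C^2M\log^2(6C/\Delta_k)}{256}\log t\ge\frac{81\log^2(18)}{256}\log t\ge2\log t .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}

\begin{proof}
Call a round $t$ with $k_t\ne1$ \emph{late} if $t>\tau_{k_t}$, and \emph{early} otherwise. By Corollary~\ref{cor:play}, the expected regret from late rounds is at most
\[
\sum_{k=2}^N\Delta_k\sum_{t\ge\tau_k}\frac2{t^2}\le\frac{\pi^2}3\sum_{k=2}^N\Delta_k .
\]
Set $\tau_{N+1}=0$. An early round $t$ lies in $(\tau_{k+1},\tau_k]$ for some $k\in\{2,\dots,N\}$. Then $\tau_{k_t}\ge t>\tau_{k+1}$, so $k_t\le k$ and the round costs at most $\Delta_k$. The early rounds therefore cost at most $\sum_{k=2}^N(\tau_k-\tau_{k+1})\Delta_k$ in total. Adding the two bounds proves the theorem.
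\end{proof}

\end{document}
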